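# Point-Mass Perturbations and the Fixed Points of Tree-Based Reparameterization

Claude

*Autonomous unpublished manuscript*

***Abstract*—We give a short, self-contained proof of the fixed-point theorem of Wainwright, Jaakkola, and Willsky for tree-based reparameterization (TRP). The theorem asserts that TRP fixed points exist, coincide with those of belief propagation (BP), are stationary for the Bethe free energy, and are consistent on every tree of the graph. Our proof rests on one derivative: that of the Bethe free energy as a pseudomarginal vector is mixed with a single configuration. The resulting formula shows both that a minimizer has no zero entries and that it refactorizes the original distribution. We use no fixed-point theorem, Lagrange multipliers, projection geometry, or junction tree theorem. Beyond one-variable calculus, the only analytic fact required is that a continuous function on a compact set has a minimum.**

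***Index Terms*—Belief propagation (BP), Bethe free energy, fixed points, graphical models, reparameterization, sum-product algorithm, tree consistency.**

## I. Introduction

Many problems in coding, statistics, and physics call for the marginals of a distribution that factorizes over a graph. When the graph has cycles, these marginals are commonly approximated by *belief propagation* (BP) [2]. Wainwright, Jaakkola, and Willsky [1] interpreted BP as a search for a new factorization of the same distribution, and introduced *tree-based reparameterization* (TRP), which refactorizes one spanning tree at a time. Their main result [1, Theorem 3] establishes the existence of TRP fixed points and characterizes them.

The original proof derives a Pythagorean relation for the updates and sums it along a sequence of iterates. It then invokes Farkas' lemma, the Lagrangian analysis of BP by Yedidia *et al.* [3], and the junction tree theorem. Existence is obtained by minimizing the Bethe free energy. This step requires the minimizer to avoid the boundary of the constraint set, a point that is not examined in [1].

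Later work has shortened parts of the argument. The correspondence between BP fixed points and stationary points is usually proved with Lagrange multipliers [4], [5]. Werner [6] expressed it through directional derivatives and the affine dependencies among the sufficient statistics, Watanabe and Fukumizu [7] proved it in minimal coordinates, and Peltre [8] gave it a homological form. For existence, two routes are known. The first applies Brouwer's theorem to the message updates (e.g., [9]), which leaves the work to topology and says nothing about minimizers. The second excludes boundary minima, as was done by Yedidia *et al.* [4, Theorem 9], and quantitatively by Khoo *et al.* [10]. The closest arguments to ours are those of Chertkov *et al.* [11, Theorem II.9] and Watanabe [12], both for binary models. Each first perturbs a vanishing single-variable marginal, and then treats the joint marginals by a second argument.

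The contribution of this paper is to obtain the boundary analysis and the stationarity analysis from the same calculation. We move a pseudomarginal vector along a straight line toward the point mass at one configuration. The slope of the Bethe free energy is then governed by the value, at that configuration, of the very product that TRP seeks to match to the original distribution. A zero entry, whether at a node or on an edge, lets us choose the configuration so that this product tends to zero, and the slope to $-\infty$. If there are no zero entries, the vanishing of all the slopes says exactly that the product is proportional to the original distribution.

Several ingredients are not new. Differentiation toward a point mass is a classical device in optimal design [13] and mixture estimation [14]. The infinite slope of the entropy at zero also underlies the earlier boundary arguments. Leaf elimination is standard, the cancellation of messages appears in [1], and the fact that equivalent parameters differ by messages is known from the max-sum literature [15]–[17]. We prove each of these facts where it is used.

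Section II fixes notation, and Section III contains the entire proof. Section IV recovers the invariance theorem and the error bounds of [1] as corollaries. Section V compares the argument with earlier ones.

## II. Background

### A. Graphical Models and Pseudomarginals

Let $G=(V,E)$ be a finite connected simple graph, and let $\Gamma(s)$ be the set of neighbors of node $s$. Each node carries a variable $x_s\in\{0,\dots,m-1\}$, where $m\ge 2$. We work with vectors that consist of a table $\theta_s(j)$ for each node and a table $\theta_{st}(j,k)=\theta_{ts}(k,j)$ for each edge. For a configuration $x$, let $\phi(x)$ be the vector whose tables are the point masses at $x_s$ and at $(x_s,x_t)$. A real vector $\theta$ defines the distribution

$$p(x;\theta)\propto\exp\langle\theta,\phi(x)\rangle=\exp\Big\{\sum_{s\in V}\theta_s(x_s)+\sum_{(s,t)\in E}\theta_{st}(x_s,x_t)\Big\}.\tag{1}$$

The model is specified by an arbitrary real vector $\theta^0$. We write $\psi_s=\exp\theta^0_s$, $\psi_{st}=\exp\theta^0_{st}$, and $\psi(x)=\exp\langle\theta^0,\phi(x)\rangle$. Its *reparameterizations* form the affine space $\mathcal M(\theta^0)$ of those $\theta$ for which $\langle\theta-\theta^0,\phi(x)\rangle$ does not depend on $x$.

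Let $\mathrm{TREE}$ be the set of nonnegative vectors $T$ such that

$$\sum_j T_s(j)=1,\qquad \sum_k T_{st}(j,k)=T_s(j)\tag{2}$$

for all nodes and both orientations of all edges. This set is compact and convex, and it contains every $\phi(x)$. We call $T$ *positive* if all its entries are positive. For such $T$, define

$$\Theta(T)_s(j)=\log T_s(j),\qquad \Theta(T)_{st}(j,k)=\log\frac{T_{st}(j,k)}{\sum_{k'}T_{st}(j,k')\,\sum_{j'}T_{st}(j',k)}.\tag{3}$$

On $\mathrm{TREE}$ the denominator is $T_s(j)T_t(k)$, so that $\exp\langle\Theta(T),\phi(x)\rangle$ equals

$$q(x;T)\triangleq\prod_{s\in V}T_s(x_s)\prod_{(s,t)\in E}\frac{T_{st}(x_s,x_t)}{T_s(x_s)T_t(x_t)}.\tag{4}$$

### B. TRP and BP Updates

Fix spanning trees $\mathcal T^0,\dots,\mathcal T^{L-1}$ that together cover $E$. Given $\theta$, keep only the terms of (1) that lie on $\mathcal T^i$, and let $P^i$ be the node and edge marginals of the resulting tree distribution. The operator $\mathcal Q^i$ replaces the tables of $\theta$ on $\mathcal T^i$ by $\Theta(P^i)$ and leaves the others unchanged. Starting from $\theta^0$, TRP performs the updates

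$$\theta^{n+1}=\lambda^n\mathcal Q^{i(n)}(\theta^n)+(1-\lambda^n)\theta^n,\qquad\lambda^n\in(0,1].\tag{5}$$

A *TRP fixed point* is a vector $\theta^*\in\mathcal M(\theta^0)$ that is unchanged by every such update. Whatever the step sizes, this means that $\mathcal Q^i(\theta^*)=\theta^*$ for all $i$.

A *BP fixed point* is a collection $M$ of positive messages, each taken up to scale, such that $M_{st}\propto\widehat M_{st}$ on every directed edge, where

$$\widehat M_{st}(k)=\sum_j\psi_{st}(j,k)\,\psi_s(j)\prod_{u\in\Gamma(s)\setminus t}M_{us}(j).\tag{6}$$

The *beliefs* of any positive messages $M$ are the probability tables

$$T_s(j)\propto\psi_s(j)\prod_{u\in\Gamma(s)}M_{us}(j),\qquad T_{st}(j,k)\propto\psi_{st}(j,k)\,\frac{T_s(j)}{M_{ts}(j)}\,\frac{T_t(k)}{M_{st}(k)}.\tag{7}$$

Summing the second formula gives $\sum_jT_{st}(j,k)\propto T_t(k)\widehat M_{st}(k)/M_{st}(k)$. Hence *$M$ is a BP fixed point if and only if its beliefs lie in $\mathrm{TREE}$.*

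### C. The Bethe Variational Problem

The cost function of [1] is $\mathcal G(T)=\langle\Theta(T)-\theta^0,T\rangle$. Here and below, terms in which the second argument of an inner product vanishes are omitted, so that $\mathcal G$ is defined on all of $\mathrm{TREE}$. By (2), it agrees there with the Bethe free energy:

$$\mathcal G(T)=\sum_{(s,t)\in E}\langle\log T_{st},T_{st}\rangle+\sum_{s\in V}(1-|\Gamma(s)|)\langle\log T_s,T_s\rangle-\langle\theta^0,T\rangle.\tag{8}$$

In particular, $\mathcal G$ is continuous on $\mathrm{TREE}$. By a *solution of the Bethe problem* we mean either a local minimum of $\mathcal G$ over $\mathrm{TREE}$, with the boundary allowed, or a positive $T\in\mathrm{TREE}$ that satisfies the first-order condition

$$\sum_\alpha\frac{\partial\mathcal G}{\partial T_\alpha}(T)\,[U-T]_\alpha=0\qquad\text{for all }U\in\mathrm{TREE},\tag{9}$$

where $\alpha$ runs over all table entries.

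## III. Analysis of Fixed Points

We first identify the vectors that are fixed by all the tree updates. We then compute the derivative on which the proof rests, and use it to establish the theorem.

### A. Tree Consistency

For a tree $\mathcal T$ in $G$, spanning or not, let $p^{\mathcal T}(x;T)$ be the product (4) restricted to the nodes and edges of $\mathcal T$. We call $T$ *tree consistent* if, for every $\mathcal T$, this product is a probability distribution whose node and edge marginals on $\mathcal T$ are the corresponding tables of $T$.

*Lemma 1:*

a) Every positive $T\in\mathrm{TREE}$ is tree consistent.

b) We have $\mathcal Q^i(\theta)=\theta$ for all $i$ if and only if $\theta=\Theta(T)$ for a positive $T\in\mathrm{TREE}$. This $T$ is unique.

*Proof:*

a) If $s$ is a leaf of $\mathcal T$ with neighbor $t$, then the factors involving $x_s$ multiply to $T_{st}(x_s,x_t)/T_t(x_t)$, whose sum over $x_s$ is one. Summing over a leaf therefore deletes it. Repeat until only a chosen node or edge remains.

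b) If $\theta=\Theta(T)$, then by a) each $P^i$ is the restriction of $T$ to $\mathcal T^i$, so $\mathcal Q^i(\theta)=\theta$. Conversely, $\mathcal Q^i(\theta)=\theta$ implies that $P^i$ is the restriction to $\mathcal T^i$ of

$$T_s(j)=e^{\theta_s(j)},\qquad T_{st}(j,k)=e^{\theta_s(j)+\theta_t(k)+\theta_{st}(j,k)}.\tag{10}$$

Since the trees cover $E$, it follows that $T\in\mathrm{TREE}$ and $\Theta(T)=\theta$. Uniqueness holds because (10) inverts $\Theta$ on the positive part of $\mathrm{TREE}$. □

### B. Perturbation Toward a Point Mass

*Lemma 2:* Let $T,U\in\mathrm{TREE}$ and $T^\epsilon=(1-\epsilon)T+\epsilon U$. For $0<\epsilon<1$, and also for $\epsilon=0$ if $T$ is positive,

$$(1-\epsilon)\frac{d}{d\epsilon}\mathcal G(T^\epsilon)=\langle\Theta(T^\epsilon)-\theta^0,U\rangle-\mathcal G(T^\epsilon).\tag{11}$$

*Proof:* Discard the entries at which both $T$ and $U$ vanish. The remaining entries of $T^\epsilon$ are positive, and the product rule gives

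$$\frac{d}{d\epsilon}\mathcal G(T^\epsilon)=\langle\Theta(T^\epsilon)-\theta^0,U-T\rangle+\Big\langle\frac{d}{d\epsilon}\Theta(T^\epsilon),T^\epsilon\Big\rangle.$$

By (2), the last term is a signed sum of expressions $\sum_\ell a_\ell(\log a_\ell)'=(\sum_\ell a_\ell)'=0$, where $a$ is a node or edge table of $T^\epsilon$. Now use $(1-\epsilon)(U-T)=U-T^\epsilon$. □

For the point mass $U=\phi(x)$, equation (11) reads

$$(1-\epsilon)\frac{d}{d\epsilon}\mathcal G(T^\epsilon)=\log\frac{q(x;T^\epsilon)}{\psi(x)}-\mathcal G(T^\epsilon).\tag{12}$$

To descend from a boundary point, it is therefore enough to choose $x$ so that $q(x;T^\epsilon)\to0$. An edge factor in (4) can blow up only when the node factors at both of its ends tend to zero, and this is easily avoided.

*Proposition 1—Positivity of Minima:* Every local minimum of $\mathcal G$ over $\mathrm{TREE}$ is positive.

*Proof:* Suppose that $T\in\mathrm{TREE}$ has a zero entry. If some $T_s(j)=0$, set $x_s=j$. Otherwise some $T_{st}(j,k)=0$, and we set $(x_s,x_t)=(j,k)$. At each remaining node $u$, choose $x_u$ with $T_u(x_u)>0$. Take $U=\phi(x)$ and let $\epsilon\downarrow0$.

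The factor of $q(x;T^\epsilon)$ belonging to the chosen zero entry tends to zero. All node factors are at most one. Every edge has an endpoint $u$ with $T_u(x_u)>0$, so its factor, which is at most $1/T^\epsilon_u(x_u)$, stays bounded. Thus $q(x;T^\epsilon)\to0$. Since $\mathcal G$ is bounded, (12) gives $\frac{d}{d\epsilon}\mathcal G(T^\epsilon)\to-\infty$. By continuity at $\epsilon=0$, we have $\mathcal G(T^\epsilon)<\mathcal G(T)$ for all small $\epsilon>0$. □

### C. Characterization of Fixed Points

The following is Theorem 3 of [1], with its correspondences made explicit.

*Theorem 1—Characterization of Fixed Points:*

a) TRP fixed points exist, and each equals $\Theta(T^*)$ for a unique positive $T^*\in\mathrm{TREE}$. The vectors $T^*$ that arise are exactly the beliefs of BP fixed points, and this correspondence between TRP and BP fixed points is one-to-one. They are also exactly the positive points of $\mathrm{TREE}$ that satisfy the first-order condition (9).

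b) Every solution of the Bethe problem is such a vector $T^*$, and every such vector is tree consistent.

*Proof:* Let $T\in\mathrm{TREE}$ be positive, and put $\eta=\Theta(T)-\theta^0$. By Lemma 2 at $\epsilon=0$, the left side of (9) is $\langle\eta,U-T\rangle$. We show that the following are equivalent:

1. $\langle\eta,U\rangle$ is the same for all $U\in\mathrm{TREE}$.
2. $\langle\eta,\phi(x)\rangle$ is the same for all $x$.
3. There are functions $\mu_{ts}$ and constants $c_s,c_{st}$ such that

$$\eta_s(j)=c_s+\sum_{t\in\Gamma(s)}\mu_{ts}(j),\qquad\eta_{st}(j,k)=c_{st}-\mu_{ts}(j)-\mu_{st}(k).\tag{13}$$

*1 implies 2.* Take $U=\phi(x)$.

*2 implies 3.* Fix an edge $(s,t)$ and freeze all other variables. Every term of $\langle\eta,\phi(x)\rangle$ except $\eta_{st}$ now depends on at most one of $x_s,x_t$. Since the total is constant, $\eta_{st}(j,k)=-\mu_{ts}(j)-\mu_{st}(k)$ for some functions $\mu_{ts},\mu_{st}$. Substituting these expressions on all edges gives

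$$\langle\eta,\phi(x)\rangle=\sum_{s\in V}\Big[\eta_s(x_s)-\sum_{t\in\Gamma(s)}\mu_{ts}(x_s)\Big].$$

The brackets depend on different variables and have a constant sum, so each is constant.

*3 implies 1.* In $\langle\eta,U\rangle$, each $\mu_{ts}$ is averaged once against $U_s$ and once, with the opposite sign, against $U_{st}$. These averages cancel by (2), leaving $\sum c_s+\sum c_{st}$.

Condition 1 is (9). Condition 2 says that $\Theta(T)\in\mathcal M(\theta^0)$, so by Lemma 1b) the vectors satisfying it correspond one-to-one to the TRP fixed points. Condition 3 is the logarithm of (7) with $M=e^\mu$, so by Section II-B the vectors satisfying it are exactly the beliefs of BP fixed points. The edge equation in (13) determines each message up to scale, so this correspondence is also one-to-one.

By Proposition 1, any local minimum $T$ of $\mathcal G$ is positive. Hence, for each $U\in\mathrm{TREE}$, the point $T+\epsilon(U-T)$ lies in $\mathrm{TREE}$ for small $\epsilon$ of either sign, and (9) follows. A minimum exists by compactness, so fixed points exist. Tree consistency is Lemma 1a). □

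The theorem concerns finite parameters, and so positive compatibility functions, as does [1, Theorem 3]. This assumption cannot simply be dropped. On a cycle of binary variables, take $\psi_s\equiv1$, and let $\psi_{s,s+1}(j,k)$ be the indicator of $j\le k$. The update (6) sends $(a,b)$ to $(a,a+b)$ in one direction and to $(a+b,b)$ in the other. The only nonnegative normalized fixed messages are therefore $(0,1)$ and $(1,0)$, respectively, and their product vanishes identically.

## IV. Invariance and Approximation Error

The proof of Theorem 1 made no reference to the sequence of iterates. It also did not assume the classical factorization of a tree distribution in terms of its marginals. Applying the theorem to a single tree yields that factorization, and with it the invariance of TRP [1, Theorem 2].

*Corollary 1—Invariance:* All iterates (5) lie in $\mathcal M(\theta^0)$. If they converge, each tree is used infinitely often, and $\inf_n\lambda^n>0$, then their limit is a TRP fixed point.

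*Proof:* See Appendix A. □

For completeness, we also recover the error bounds of [1, Theorem 4]. Let $\theta^*=\Theta(T^*)$ be a fixed point, let $\mathcal T$ be a spanning tree, and write $r=p^{\mathcal T}(\cdot\,;T^*)$ and $p=p(\cdot\,;\theta^0)$. Fix a node $s$ and a state $j$, and set

$$\tau=T^*_s(j),\qquad D=\mathbb E_r\Big[\log\frac rp\Big],\qquad\Delta=\operatorname{cov}_r\Big\{\mathbf 1[x_s=j],\sum_{(u,v)\in E\setminus E(\mathcal T)}\theta^*_{uv}(x_u,x_v)\Big\}.$$

*Corollary 2—Error Bounds:* The true marginal satisfies

$$\tau\,e^{-D+\Delta/\tau}\;\le\;p(x_s=j)\;\le\;1-(1-\tau)\,e^{-D-\Delta/(1-\tau)}.\tag{14}$$

*Proof:* See Appendix B. □

## V. Discussion

The three descriptions of a fixed point (stationary point, reparameterization, and vector of BP beliefs) are three ways of saying that one linear function is constant. This linear picture is present in [6]–[8]. Arranging it as a cycle of implications removes the need to introduce multipliers, change coordinates, or identify the affine hull of the vectors $\phi(x)$.

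The main saving is in existence. The arguments of [11], [12] have two stages, both separate from the analysis of stationary points. Proposition 1 uses one line segment for both kinds of zero entry. It needs no expansion of entropies, because it reuses the derivative that is required in any case for condition (9). Citing Brouwer's theorem in its place would save only that short proof, at the cost of a much deeper result, and would no longer show that every Bethe minimizer is a reparameterization.

The choice of configuration in Proposition 1 relies on the fact that the denominators in (4) involve single nodes only. We do not know whether an equally direct choice is available for general Kikuchi approximations, in which clusters overlap in larger sets.

## Appendix A
## Proof of Corollary 1

Given $\theta$, apply Theorem 1 to the graph $\mathcal T^i$, with the restriction of $\theta$ as the model. We obtain a positive $T$ on this tree, satisfying (2), such that $\Theta(T)$ defines the same tree distribution. By Lemma 1a), the marginals of that distribution are $T$, so $T=P^i$. Hence $\mathcal Q^i(\theta)\in\mathcal M(\theta)$. Since $\mathcal M(\theta^0)$ is affine and closed, it contains all the iterates and their limit.

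Under the stated conditions, $\mathcal Q^{i(n)}(\theta^n)-\theta^n=(\theta^{n+1}-\theta^n)/\lambda^n\to0$. Each $\mathcal Q^i$ is continuous and is used infinitely often, so it fixes the limit.

## Appendix B
## Proof of Corollary 2

This is the convexity argument of [1, Appendix D] in conditional form. Since $\theta^*\in\mathcal M(\theta^0)$, the function $h=\log(p/r)$ differs by a constant from the sum of $\theta^*_{uv}$ over the edges outside $\mathcal T$. Moreover, $\mathbb E_r[h]=-D$. For any nonempty event $A$, Jensen's inequality gives

$$\frac{p(A)}{r(A)}=\mathbb E_r[e^h\mid A]\ge\exp\mathbb E_r[h\mid A]=\exp\Big\{-D+\frac{\operatorname{cov}_r\{\mathbf 1_A,h\}}{r(A)}\Big\}.$$

Apply this to $A=\{x_s=j\}$ and to its complement. By tree consistency, their probabilities under $r$ are $\tau$ and $1-\tau$, and the two covariances are $\Delta$ and $-\Delta$.
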